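# CALIBRATION OF TRAINED SOFTMAX HEADS: A WORST-CASE TWO-THIRDS LAW FOR THREE OR MORE CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A calibration certificate computed on training data must allow for the gap between training and population calibration error. For a linear softmax head with $K$ classes, $d$ frozen features and $n$ observations, the existing allowance contains a term of order $\sqrt{Kd/n}$. We determine how far this term can be reduced. Consider all heads whose empirical cross-entropy is within $\tau\in(0,1]$ of its infimum. For $K\ge3$, $d\ge8$, $n\gtrsim Kd\log^4n$ and a fixed projection budget, their largest gap in projected smooth calibration error has worst-case expectation
$$\sqrt{K/n}+(Kd/n)^{2/3}+\sqrt{\tau Kd/n},$$
up to logarithmic factors. The upper bound needs no assumption on the distribution, the feature norms or the weight norms. The two-thirds lower bound uses bounded features and holds for gradient descent after polynomially many steps. It persists for constant calibration tests, for which the certificate has zero representation error and negligible optimization error.

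## 1 INTRODUCTION

Fitting a linear head on frozen features is a convex problem, so one may hope to certify its calibration without setting data aside. Anonymous (2026) gives such a certificate. It has a gradient term, a representation term and a statistical allowance. The allowance covers a whole ball of weight matrices and costs about $\sqrt{Kd/n}$. A trained head is a very special point of that ball, and classical calculations in regular models suggest a cost of only $Kd/n$. We ask: *how small can the allowance be for a head that nearly minimizes the training loss?*

With at least three classes, the worst case lies between these two rates. We prove three results, all in expectation over the training sample.

**A lower bound for converged training (Theorem 1).** For $K\ge3$, $d\ge8$ and $n\gtrsim Kd\log^4n$, we construct a distribution on which every head with excess training loss at most $1/n$ understates its calibration error. The shortfall is of order $(Kd/n)^{2/3}$, up to a logarithmic factor and an additive $O(\sqrt{K/n})$. The same distribution works for every projection budget.

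**A distribution-free upper bound (Theorem 2).** For heads with excess training loss at most $\tau$, the term $\sqrt{Kd/n}$ can be replaced, up to logarithms, by $(Kd/n)^{2/3}+\sqrt{\tau Kd/n}$. The features may be unbounded and the model misspecified.

**The worst-case rate (Theorem 3).** In the range of Theorem 1, for a fixed projection budget and $\tau\le1$, every term of the upper bound is necessary up to logarithms. Ignoring logarithms, the two-thirds term dominates when $n\le Kd^4$ and $\tau\le(Kd/n)^{1/3}$.

## 2 Related Work

Projected smooth calibration is due to Gopalan et al. (2024). The closest work to ours is Anonymous (2026), which proves the certificate recalled in Section 3. Its statistical lower bound concerns a predictor fixed before the data are drawn, and so does not measure the cost of training. For binary predictors, Futami & Nitanda (2026) and Fujisawa & Futami (2025) pass from training to population smooth calibration by uniform convergence. We exploit the optimality of the fitted head to go below the uniform rate.

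Rates linear in the dimension are known under distributional assumptions. Efron (1986) calculates the optimism of apparent error rates in logistic regression. Bai et al. (2021) find calibration error of order $d/n$ for well-specified binary logistic regression with Gaussian features, in a proportional limit. Theorem 1 rules out a distribution-free multiclass gap bound of order $\sqrt{K/n}+Kd/n$. The lower bounds of Hazan et al. (2014) concern a different quantity, the excess logistic loss.

Our upper bound uses the replace-one comparison from algorithmic stability (Bousquet & Elisseeff, 2002), the paired-sample formulation of Steinke & Zakynthinou (2020), and the Markov type inequality for Hilbert space (Ball, 1992). Its last step is in the spirit of exchangeable pairs (Stein, 1986). We combine these through a chain that resamples only observations whose replacement has a moderate effect on the loss. The lower bound uses the duality between maximum likelihood and moment matching (Csiszár, 1975).

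## 3 Problem Formulation

Let $S=(Z_i)_{i\le n}$ be i.i.d. copies of $Z=(X,Y)\sim P$, with $Y\in\{e_1,\dots,e_K\}$. We write $P$ and $P_n$ for population and sample averages. The feature map $\varphi:\mathcal X\to\mathbb R^d$ is fixed in advance. A head $W\in\mathbb R^{K\times d}$ predicts $p_W=\mathrm{softmax}(W\varphi)$ and has loss $\ell_W(x,y)=-\log\langle y,p_W(x)\rangle$. The infimum of $\widehat L(W)=P_n\ell_W$ need not be attained, so we work with
$$\mathcal M_\tau=\{W:\widehat L(W)\le\inf\widehat L+\tau\},\qquad\tau>0.$$

For a projection budget $m\ge0$, the class $\mathcal H_m$ consists of the functions $p\mapsto\phi(a^\top p)$, where $\|a\|_\infty\le1$, $\|a\|_2^2\le m$, and $\phi:[-1,1]\to[-1,1]$ is 1-Lipschitz. A witness $w\in\mathcal H_m^K$ defines the test $F_{W,w}(x,y)=\langle y-p_W(x),w(p_W(x))\rangle$. Set
$$\mathrm{psCE}_m(W)=\sup_w|PF_{W,w}|,\qquad\widehat{\mathrm{psCE}}_m(W)=\sup_w|P_nF_{W,w}|,\qquad\mathrm{gap}_m=\mathrm{psCE}_m-\widehat{\mathrm{psCE}}_m.$$
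These definitions apply to any simplex-valued predictor. Every test is bounded by 2 in absolute value, and
$$|\langle y-p,w(p)\rangle-\langle y-p',w(p')\rangle|\le3\|p-p'\|_1.\tag{1}$$
We assume the usual measurability of suprema. The letters $C,C_0,c_0$ denote positive absolute constants, and $C,c_0$ may change between occurrences.

**The existing certificate.** Equation (10) of Anonymous (2026) states that, for all $B\ge0$,
$$\widehat{\mathrm{psCE}}_m(W)\le B\|\nabla\widehat L(W)\|_F+\rho_S(W)\,\varepsilon_{m,S}(W;B).\tag{2}$$
Here $\rho_S\le\sqrt2$ is the root-mean-square label residual. The representation error $\varepsilon_{m,S}$ is the largest sample root-mean-square error in fitting a centered witness by $A\varphi$ with $\|A\|_F\le B$. Theorem 3 of that paper bounds $\mathrm{psCE}_m$ along gradient descent by adding an allowance $\Delta_n$ to (2). With $\mu=\min\{m,K\}$, this allowance is $\sqrt{(1+\mu)K/n}+\sqrt{Kd/n}$, up to logarithms in $n$, the feature bound and the horizon.

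## 4 Miscalibration Hidden by Training

**Theorem 1.** *Let $K\ge3$, $d\ge8$, $n\ge3$ and $n\ge C_0Kd\log^4n$. There are a finitely supported distribution and a feature map with $\|\varphi\|_2\le1$ and $\varphi_1\equiv1/2$ such that, for every $m\ge0$,*
$$\mathbb E\inf_{W\in\mathcal M_{1/n}}\mathrm{gap}_m(W)\ \ge\ \frac{c_0}{\log^{1/3}n}\Big(\frac{Kd}{n}\Big)^{2/3}-C\sqrt{\frac Kn}.\tag{3}$$
*The same lower bound holds for $\mathbb E\,\mathrm{gap}_m(W_T)$, where $W_T$ is the $T$th full-batch gradient-descent iterate from zero, with step size $0<\alpha\le2$ and $\alpha T\ge n^{19}$.*

*Proof.* See Appendix A. □

At $m=0$, the theorem limits the whole certificate. The intercept represents every witness, so $\varepsilon_{0,S}(W;2\sqrt K)=0$. The estimate $\|\nabla\widehat L(W_T)\|_F^2\le2\log K/(\alpha T)$ (Anonymous, 2026, Appendix C) then makes the right side of (2) at most $1/n$. Nevertheless, the population bias $\mathrm{psCE}_0(W_T)=\|P(Y-p_{W_T})\|_1$ obeys (3) in expectation. Since the horizon can be polynomial, extra factors of $\log T$ cannot rescue a better exponent.

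**Why two thirds?** Informally, the construction has about $Kd$ inputs that each receive about $k$ labels of a class to which the head assigns probability $e^{-\Theta(M)}$. The loss of these labels is nearly linear, so they exert force on the weights and add almost no curvature. Auxiliary inputs transmit this force, multiplied by $M$, to the odds between two *other* classes. For $M\approx\sqrt k$, a count fluctuation of size $\sqrt k$ moves the prediction by a constant. The gap is then about $Kd\sqrt k/n$. The total training loss limits $KdkM$ to about $n$, which gives $k\approx(n/Kd)^{2/3}$.

## 5 Generalization Near the Minimum

**Theorem 2.** *Let $K\ge2$, $n\ge3$, $m\ge0$ and $\tau>0$. For every distribution and every fixed feature map into $\mathbb R^d$,*
$$\mathbb E\sup_{W\in\mathcal M_\tau}\sup_w|(P-P_n)F_{W,w}|\le\Delta_n^*(\tau),$$
*where*
$$\Delta_n^*(\tau)=C\left[\sqrt{\frac{(1+\mu)K}{n}}\log n+(\log K)^{1/3}\Big(\frac{Kd\log n}{n}\Big)^{2/3}+\sqrt{\frac{\tau Kd\log n}{n}}\right].$$
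*For each fixed $\lambda>0$, the minimizer of $n\widehat L(W)+\lambda\|W\|_F^2$ satisfies the corresponding bound with $\Delta_n^*(0)$.*

*Proof.* See Appendix B. □

The supremum over $w$ dominates $|\mathrm{gap}_m(W)|$. Markov's inequality and (2) therefore give a new certificate. With probability at least $1-\delta$, for all $W\in\mathcal M_\tau$ and $B\ge0$,
$$\mathrm{psCE}_m(W)\le B\|\nabla\widehat L(W)\|_F+\rho_S(W)\,\varepsilon_{m,S}(W;B)+\Delta_n^*(\tau)/\delta.$$

The difficulty in the proof is that one observation with large features can change all predictions. We therefore cannot compare the fitted head with a population minimizer. We compare it with a second fitted head, obtained by resampling many observations while protecting the influential ones.

## 6 The Worst-Case Rate

**Theorem 3.** *Let $K,d,n$ be as in Theorem 1, and let $m\ge0$ and $0<\tau\le1$. Then*
$$c_0\left[\sqrt{\frac Kn}+\frac{(Kd/n)^{2/3}}{\log^{1/3}n}+\sqrt{\frac{\tau Kd}{n}}\right]\le\sup_{P,\varphi}\ \mathbb E\sup_{W\in\mathcal M_\tau}|\mathrm{gap}_m(W)|\le\Delta_n^*(\tau).$$
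*For fixed $m$, the two bounds agree within a factor $O(\log^{4/3}n)$.*

*Proof.* See Appendix C. □

At $\tau=1$ we recover the uniform rate $\sqrt{Kd/n}$. Reducing $\tau$ below $(Kd/n)^{1/3}$ improves the worst-case gap by at most logarithmic factors.

## 7 Discussion and Conclusion

In the stated range, optimization lowers the exponent-one-half cost of selecting a multiclass head to $(Kd/n)^{2/3}$, and no further. The extremal distribution is misspecified and its features have widely different scales, so it need not describe typical representations. The construction uses three classes, and we do not claim that the exponent is sharp for two. We also do not determine the logarithmic factors, the best dependence on the confidence level or on a growing $m$, or the rate for early-stopped iterates with large excess loss.

## REFERENCES

Anonymous. Multiclass projected calibration: Estimation limits and cross-entropy stationarity. Submission to ICLR 2027, 2026.

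Y. Bai, S. Mei, H. Wang, and C. Xiong. Don't just blame over-parametrization for over-confidence: Theoretical analysis of calibration in binary classification. *ICML*, 2021.

K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geometric and Functional Analysis*, 2, 1992.

W. Bednorz and R. Latała. On the boundedness of Bernoulli processes. *Annals of Mathematics*, 180, 2014.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3, 1975.

B. Efron. How biased is the apparent error rate of a prediction rule? *JASA*, 81, 1986.

M. Fujisawa and F. Futami. $L_2$-regularized empirical risk minimization guarantees small smooth calibration error. arXiv:2510.13450, 2025.

F. Futami and A. Nitanda. Smooth calibration error: Uniform convergence and functional gradient analysis. *ICLR*, 2026.

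P. Gopalan, L. Hu, and G. N. Rothblum. On computationally efficient multi-class calibration. *COLT*, 2024.

E. Hazan, T. Koren, and K. Y. Levy. Logistic regression: Tight bounds for stochastic and online optimization. *COLT*, 2014.

C. Stein. *Approximate Computation of Expectations*. IMS, 1986.

T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## APPENDIX GUIDE

| Appendix | Purpose |
|---|---|
| A | The construction for Theorem 1. |
| B | The resampling argument for Theorem 2. |
| C | The two remaining lower bounds in Theorem 3. |

Auxiliary notation is local to each appendix.

## A PROOF OF THE TWO-THIRDS LOWER BOUND

We solve the gradient equations explicitly and show that every near-minimizer is close to this solution. We then identify a nearly optimal empirical witness and evaluate it on the population.

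Fix a small absolute constant $\beta>0$, and then take $C_0$ large in terms of $\beta$. Constants in $O(\cdot)$ do not depend on $\beta$.

### A.1 The distribution

Let $r=\lfloor K/3\rfloor$, $J=\lfloor d/2\rfloor-2\ge2$ and $\theta=n^{-4}$. Form $r$ disjoint triples of classes; leftover classes never occur. Take orthogonal planes indexed by $b=0,\dots,J$. In plane $b$, choose unit vectors with $x_{b1}+x_{b2}+x_{b3}=0$.

Each triple $t\in\{1,\dots,r\}$ has its own copy of the inputs below, which we call cells. A cell with vector $x$ has features $(1,t/r,x)/2$, padded with a zero if necessary. Its labels lie in triple $t$, whose classes we number $1,2,3$.

| Cell | Vector $x$ | Expected label counts |
|---|---|---|
| Link $(b,j)$, $0\le b\le J$, $1\le j\le3$ | $x_{bj}$ | $k(\mathbf 1-e_j)$ |
| Main cell $b$, $1\le b\le J$ | $\theta(Mx_{b3}-x_{b1}-x_{01})$ | $(\beta k,0,k)$ |
| $\mathsf A$ | $\theta J^{-1}\sum_{b=1}^Jx_{b3}$ | $(0,k',0)$ |
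| $\mathsf O$ | $0$ | $(0,k',k')$ |

Here $M=\beta^2\sqrt{k/\log n}$ and $k'=JkM/\beta^2$. Choose the real number $k$ so that the expected counts over all triples sum to $n$. Dividing them by $n$ defines $P$. Since $n/(rJ)\asymp k+k^{3/2}/\sqrt{\log n}$, we have
$$M\asymp\beta^2\Big(\frac{n}{Kd\log n}\Big)^{1/3},\qquad M\le\sqrt n.\tag{A.1}$$
Increasing $C_0$ makes $M/\log n$ as large as we wish.

Let $N_c\in\mathbb N^3$ be the observed label counts at cell $c$, let $n_c$ be their sum, and put $\zeta_c=N_c-\mathbb EN_c$. By Chernoff's inequality, the event
$$\mathcal E=\Big\{|\zeta_{c,j}|\le6\sqrt{\mathbb EN_{c,j}\log n}\ \text{ for all }c,j\Big\}$$
has probability at least $1-n^{-10}$. We work on $\mathcal E$ until the final expectation.

### A.2 Solving the gradient equations

Within a triple, sum over main cells to define $\Sigma=\sum_bN_{b,3}$, and put $\xi_b=N_{b,3}-\Sigma/J$. Thus $\sum_b\xi_b=0$. Define residual vectors
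$$\nu_b=(M\xi_b,\,-M\xi_b-N_{b,3},\,N_{b,3}),\qquad\nu_{\mathsf A}=M\Sigma(e_2-e_3),\qquad\nu_{\mathsf O}=(M-1-2\theta)\Sigma(e_3-e_2).$$
For $b\ge1$, let $g_b=M\xi_b(e_3-e_1)$ and set
$$\nu_{(b,1)}=\theta(g_b+\nu_b),\qquad\nu_{(b,2)}=\theta g_b,\qquad\nu_{(b,3)}=\theta(g_b-M\nu_b-\nu_{\mathsf A}/J).$$
Finally, let $\nu_{(0,1)}=\theta\Sigma(e_3-e_2)$ and $\nu_{(0,2)}=\nu_{(0,3)}=0$. The coordinates of each $\nu_c$ sum to zero. Each link residual $\nu_{(b,j)}$ has size $O(n^{-2})$ and has $j$th coordinate zero.

Our candidate predictor is $q_c=(N_c-\nu_c)/n_c$, extended by zero outside the triple. Write $p(s)=(s,1-s,0)$ and $s_*=\beta/(1+\beta)$. On $\mathcal E$ we have $M|\xi_b|\le12\beta^2k$ and $k/2\le n_b\le2k$. The definitions then give the following.

- At a main cell, $q_b=p(s_b)$. Here $s_b=\tilde s_b+O(\sqrt{\log n/k})$, where $\tilde s_b=s_*-M\xi_b/n_b$. Both $s_b$ and $\tilde s_b$ lie in $[\beta/2,2\beta]$.
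- At $\mathsf A$, we have $q_{\mathsf A}=(0,1-v,v)$ with $v=M\Sigma/n_{\mathsf A}\in[\beta^2/2,2\beta^2]$.
- At $\mathsf O$, we have $q_{\mathsf O}=(0,1-v',v')$ with $v'\in[1/3,2/3]$.
- At a link, $q_{(b,j)}=(\mathbf 1-e_j)/2+O(\sqrt{\log n/k})$, and the $j$th coordinate is exactly zero.

In particular, every $q_c$ is a probability vector.

**Lemma A.1.** *On $\mathcal E$, every head satisfies*
$$\widehat L(W)=\sum_c\frac{n_c}{n}\big[\mathrm{Ent}(q_c)+\mathrm{KL}(q_c\,\|\,p_W(c))\big],$$
*where $\mathrm{Ent}$ denotes Shannon entropy.*

*Proof.* We check that $\sum_c\nu_c\varphi(c)^\top=0$ within each triple. In plane $b\ge1$, each of $x_{b1},x_{b2},x_{b3}$ receives total coefficient $\theta g_b$, and these three vectors sum to zero. In plane $0$, the coefficient of $x_{01}$ is $\nu_{(0,1)}-\theta\sum_b\nu_b=0$.

The main residuals sum to $\Sigma(e_3-e_2)$, and the link residuals sum to $2\theta\Sigma(e_3-e_2)$. Hence $\sum_c\nu_c=0$, which handles the first two features.

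Cross-entropy depends on the labels only through $\sum_cN_c\varphi(c)^\top$. We may therefore replace every $N_c$ by $n_cq_c$, and the identity follows. □

### A.3 Realizing the solution by a linear head

**Lemma A.2.** *On $\mathcal E$, there is a head $W^\circ$ with $\|W^\circ\|_F\le n^9$ and $\mathrm{KL}(q_c\|p_{W^\circ}(c))\le1/n$ for all $c$.*

*Proof.* First consider one triple. Write $\operatorname{logit}s=\log(s/(1-s))$, and let $\bar l$ be the average of $\operatorname{logit}s_b$ over the main cells. Put
$$\bar\omega=\operatorname{logit}v'-\operatorname{logit}v,\qquad\omega_b=\bar\omega+\operatorname{logit}s_b-\bar l\quad(b\ge1),\qquad\omega_0=n+\bar l-\bar\omega.$$
For small $\beta$, we have $\bar\omega\ge4$ and $|\operatorname{logit}s_b-\bar l|\le2$. Thus all $\omega_b$ lie in $[2,2n]$.

Use logits $z_0+Ux$, where
$$z_0=(-n,0,\operatorname{logit}v'),\qquad Ux_{bj}=-\theta^{-1}\omega_b(e_j-\mathbf 1/3)+y_{bj},$$
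$$y_{b1}=\gamma_{b1}e_2,\qquad y_{b3}=\gamma_{b3}e_2+\gamma_{b2}e_3,\qquad y_{b2}=-y_{b1}-y_{b3}.$$
The three prescribed values in each plane sum to zero, so they define a linear map $U$. At link $(b,j)$, the log-odds of the two classes other than $j$ depend on the $\gamma$'s only through $\gamma_{bj}$. Choose $\gamma_{bj}=O(n)$ to match the log-odds of $q_{(b,j)}$. The logit of class $j$ there is lower by at least $n^4$.

Up to a common shift and an error $O(\theta Mn)=O(n^{-2})$, the logits at main cell $b$, at $\mathsf A$ and at $\mathsf O$ are respectively
$$(\operatorname{logit}s_b,\ 0,\ \operatorname{logit}v'-M\omega_b),\qquad(-n,0,\operatorname{logit}v),\qquad(-n,0,\operatorname{logit}v').$$

Do this for each triple. All resulting logits are $O(n^5)$ at all cells. For each $u$, now add $n^6(2ut-u^2)$ to the logits of the classes in triple $u$. This is linear in the features. At a cell of triple $t$, it lowers every other triple by at least $n^6$ relative to triple $t$.

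At each cell, the log-odds within the support of $q_c$ are now correct to $O(n^{-2})$. The mass outside that support is $O(n^{-2})$, since $M\ge\log n$. The divergence is therefore $O(n^{-2})$. There are $Kd\le n$ weights, each $O(n^8)$, which gives the norm bound. □

Every $W\in\mathcal M_{1/n}$ satisfies $\widehat L(W)\le\widehat L(W^\circ)+1/n$. So does $W_T$: the loss is convex and $1/2$-smooth, so the standard gradient-descent bound gives $\widehat L(W_T)\le\widehat L(W^\circ)+\|W^\circ\|_F^2/(2\alpha T)$.

For any such head, Lemmas A.1 and A.2 and Pinsker's inequality give $P_n\|p_W-q\|_1\le2/\sqrt n$. On $\mathcal E$, each cell has population mass at most $2n_c/n$. Hence (1) implies
$$\mathrm{gap}_m(W)\ge\mathrm{gap}_m(q)-C/\sqrt n.\tag{A.2}$$

### A.4 A nearly optimal empirical witness

For a witness $w$ and class $j$ of a given triple, write $F_j(p)=\langle e_j-p,w(p)\rangle$.

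**Lemma A.3.** *On $\mathcal E$, some witness has empirical correlation at least $\widehat{\mathrm{psCE}}_m(q)-C/n$ and has the following property in every triple: the function $s\mapsto F_3(p(s))$ has derivative at least $1/2$ almost everywhere on $[\beta/2,2\beta]$.*

*Proof.* The class $\mathcal H_m$ is symmetric and compact, and witness coordinates are chosen separately. Thus $n\widehat{\mathrm{psCE}}_m(q)$ is the sum, over triples and their classes $j$, of
$$\max_{h\in\mathcal H_m}\sum_c\nu_{c,j}h(q_c).$$
Discard the link residuals and the term containing $2\theta$ in $\nu_{\mathsf O}$. This changes the total for any witness by $O(1)$. The remaining residuals still sum to zero. We find exact maximizers for them.

In class 3, the only negative residual is at $\mathsf A$. For $h(p)=\phi(a^\top p)$,
$$\sum_c\nu_{c,3}h(q_c)=\sum_{c\ne\mathsf A}\nu_{c,3}\big(h(q_c)-h(q_{\mathsf A})\big)\le\sum_{c\ne\mathsf A}\nu_{c,3}|a^\top(q_c-q_{\mathsf A})|.$$
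Equality holds for $-1+|a^\top(p-q_{\mathsf A})|$, which belongs to $\mathcal H_m$. In class 2, the only positive residual is at $\mathsf A$. For suitable admissible directions $a,a'$, we may therefore take
$$w_3(p)=-1+|a^\top(p-q_{\mathsf A})|,\qquad w_2(p)=1-|a'^\top(p-q_{\mathsf A})|.$$

The class-1 residuals are supported on main cells. Take any maximizer, subtract its value at $p(s_*)$, and clip to $[-1,1]$. The result $w_1$ is still a maximizer, and $|w_1(p(s))|\le3\beta$ on the stated interval.

Now regard these functions as functions of $s$. We have
$$|a^\top(p(s)-q_{\mathsf A})|=|(a_1-a_2)s+(a_2-a_3)v|.$$
This can decrease at $s$ only if $|a_1-a_2|s\le2v$. Its derivative is therefore at least $-2v/s\ge-8\beta$, and the same holds for $a'$. Also $w_2=1-O(\beta)$ and $|w_1'|\le2$. Consequently,
$$\frac{d}{ds}F_3(p(s))=w_3'-w_1-sw_1'+w_2-(1-s)w_2'\ge1-O(\beta)\ge\tfrac12.\qquad\square$$

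### A.5 Evaluating the witness on the population

*Proof of Theorem 1.* The witness of Lemma A.3 gives, on $\mathcal E$,
$$n\,\mathrm{gap}_m(q)\ge-\sum_{c,j}\zeta_{c,j}F_j(q_c)-C.$$
Consider one triple. Replace each $s_b$ by $\tilde s_b$ and each link prediction by $(\mathbf 1-e_j)/2$. By (1) and the definition of $\mathcal E$, this costs $O(J\log n)$.

Group the counts by label and by cell type: link of type 1, 2 or 3, main, $\mathsf A$, or $\mathsf O$. There are eleven groups with positive mean. Let $R$ be the sum of the absolute deviations of their totals. Each total is binomial with mean at most $n/r$, so $\mathbb ER\le11\sqrt{n/r}$. After the replacement, the links, $\mathsf A$ and $\mathsf O$ contribute $O(R)$.

At main cells, $\zeta_{b,3}=\xi_b+J^{-1}\sum_{b'}\zeta_{b',3}$. Since $\sum_b\xi_b=0$, the class-3 contribution is, up to $O(R)$,
$$-\sum_b\xi_b\big[F_3(p(\tilde s_b))-F_3(p(s_*))\big]\ge\sum_b\frac{M\xi_b^2}{2n_b}\ge\frac{M}{4k}\sum_b\xi_b^2.$$
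By (1), the class-1 contribution is at least $-12(M/k)\sum_b|\zeta_{b,1}\xi_b|-O(R)$. The triple thus contributes at least
$$\frac Mk\sum_b\Big(\frac{\xi_b^2}{4}-12|\zeta_{b,1}\xi_b|\Big)-CJ\log n-CR.\tag{A.3}$$

This expression no longer involves the witness. It is defined for every sample, and its sum over triples is always $O(n^4)$ in absolute value. Since also $|\mathrm{gap}_m|\le2$, the complement of $\mathcal E$ affects the expectations below by $O(1)$.

Given $\Sigma$, the counts $N_{b,3}$ are uniform multinomial. Hence $\mathbb E\sum_b\xi_b^2=(J-1)k$. Cauchy–Schwarz gives $\mathbb E|\zeta_{b,1}\xi_b|\le\sqrt\beta\,k$. The expectation of (A.3) is therefore at least
$$MJ\big(\tfrac18-12\sqrt\beta\big)-CJ\log n-C\sqrt{n/r}\ \ge\ \frac{MJ}{16}-C\sqrt{n/r}.$$
Sum over the $r$ triples, divide by $n$, and apply (A.1) and (A.2). □

## B PROOF OF THE DISTRIBUTION-FREE UPPER BOUND

Put $V=Kd\log n$. The theorem is trivial if $V>n$, so assume $V\le n$. Define
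$$M=(2n\log K/V)^{1/3}\in[1,n],\qquad H_{W,W'}(x)=\big\|\sqrt{p_W(x)}-\sqrt{p_{W'}(x)}\big\|_2^2.$$
Then $H_{W,W'}\le2$ and $\|p_W-p_{W'}\|_1\le2\sqrt{H_{W,W'}}$. We write $\operatorname{clip}$ for truncation to $[-1,1]$.

Direct calculation gives
$$\ell_W+\ell_{W'}-2\ell_{(W+W')/2}=-2\log\sum_j\sqrt{p_{W,j}\,p_{W',j}}\ge H_{W,W'}.$$
For any $\lambda\ge0$, the objective $\Phi=n\widehat L+\lambda\|\cdot\|_F^2$ therefore satisfies
$$\sum_{i\le n}H_{W,W'}(X_i)\le\Phi(W)+\Phi(W')-2\inf\Phi.\tag{B.1}$$

### B.1 Covering without norm bounds

**Lemma B.1.** *Given at most $2n$ labelled points, there is a set $\mathcal N$ of at most $e^{CV}$ heads with the following property. Every $W$ has a representative in $\mathcal N$ that changes each of*
$$\sqrt{p_W(x)},\qquad\operatorname{clip}\big(\ell_W(z)/M\big),\qquad\operatorname{clip}\big((\ell_W(z)-\ell_W(z'))/M\big)$$
*by at most $C/n$, at all the given points and pairs. The first change is measured in Euclidean norm.*

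*Proof.* Each point $(x,y)$ defines linear forms $l_j(W)=\langle e_j-y,W\varphi(x)\rangle$, one of which is zero. Partition the heads by the signs of $l-l'-t$. Here $l,l'$ range over the forms of all points, and $t\in n^{-1}\mathbb Z\cap[-4n,4n]$. These are $n^{O(1)}$ affine functions in dimension $Kd$, so there are $n^{O(Kd)}$ parts. Choose one head from each.

Within a part, the order of the forms is fixed. Each difference $l-l'$ either varies by at most $1/n$, or keeps its sign and exceeds $4n$ in absolute value. At a given point,
$$\ell_W=l_{\max}+\log\sum_je^{l_j-l_{\max}},\qquad p_{W,j}=\frac{e^{l_j-l_{\max}}}{\sum_{j'}e^{l_{j'}-l_{\max}}}.$$
The logarithmic term lies in $[0,\log K]$ and varies by $O(1/n)$. Each probability either has relative variation $O(1/n)$ or stays below $e^{-4n}$. This handles $\sqrt{p_W}$.

For either clipped quantity, the linear part varies by at most $1/n$, or else exceeds $4n$ in absolute value with a fixed sign. In the second case the clipped value is constant, because $4n-\log K\ge M$. □

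**Lemma B.2.** *Let $\mathcal F$ be either $\{\operatorname{clip}(\ell_W/M)\}_W$ or $\{H_{W,W'}/2\}_{W,W'}$. For two independent samples from $P$ of equal size at most $n$,*
$$\mathbb E\sup_{f\in\mathcal F}\sum_i\big(f(Z_i')-3f(Z_i)\big)\le CV.$$
*The same holds for the positive part of the supremum.*

*Proof.* Add the zero function to $\mathcal F$. Randomly swapping the points in each pair turns the summand into $2\sigma_i(f_i'-f_i)-(f_i'+f_i)$, with uniform signs $\sigma_i$. Since $(f_i'-f_i)^2\le f_i'+f_i$, the exponential of half the sum has conditional mean at most one. The expected maximum over $L$ functions is therefore at most $2\log L$. Apply Lemma B.1, with discretization error $O(1)$. □

The lemma also applies when the sample sizes differ by one, at an additional cost of at most one.

### B.2 Paired samples and localized bounds

Split the indices into halves $I$ and $I^c$, with sizes differing by at most one. Put $N=|I|$. Independently draw $Z_i^+,Z_i^-$ for $i\in I$ and $Z_j$ for $j\in I^c$. For uniform $\sigma\in\{\pm1\}^I$, let $S_\sigma$ consist of the $Z_i^{\sigma_i}$ and the $Z_j$. Define a seminorm on $\mathbb R^I$ by
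$$\|x\|_W=\sup_w\Big|\sum_{i\in I}x_i\big(F_{W,w}(Z_i^+)-F_{W,w}(Z_i^-)\big)\Big|.$$
The unused points are independent of $S_\sigma$. Jensen's inequality gives
$$\mathbb E\sup_{W\in\mathcal M_\tau(S)}\sup_w\Big|\sum_{i\in I}\big(F_{W,w}(Z_i)-PF_{W,w}\big)\Big|\le\mathbb E\sup_{W\in\mathcal M_\tau(S_\sigma)}\|\sigma\|_W.\tag{B.2}$$
The same inequality holds with $\mathcal M_\tau$ replaced by the penalized minimizer.

We use Lemma A.2 of Anonymous (2026). For fixed predictions on any $N$ points, it bounds the empirical Rademacher complexity of the tests by $(1+12\sqrt s\log(eN/s))\sqrt{2K/N}$, where $s=\min\{\mu,N\}$ and the logarithmic term vanishes at $s=0$. Consequently, for all points and every fixed $W$,
$$\mathbb E_\sigma\|\sigma\|_W\le\mathfrak A:=C\sqrt{(1+\mu)Kn}\log n.$$

Define
$$u_i(W)=\ell_W(Z_i^-)-\ell_W(Z_i^+),\qquad v_i(W)=\operatorname{clip}\big(u_i(W)/M\big),$$
$$D(W,W')^2=\sum_{i\in I}\big(H_{W,W'}(X_i^+)+H_{W,W'}(X_i^-)\big).$$
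Below, $\odot$ and absolute values of vectors act coordinatewise.

**Lemma B.3.** *Given the points, there is a function $\Xi(\sigma)\ge0$ with $\mathbb E_\sigma\Xi^2\le CV$ such that, for all $\sigma,W,W'$,*
$$|\langle\sigma,v(W)\rangle|\le\Xi\,(\|v(W)\|_2+1),\tag{B.3}$$
$$\big\|\sigma\odot|v(W)|\big\|_{W'}\le\mathfrak A+\Xi\,(\|v(W)\|_2+1),\tag{B.4}$$
$$\|\sigma\|_W\le\|\sigma\|_{W'}+2\mathfrak A+\Xi\,(D(W,W')+1).\tag{B.5}$$

*Proof.* First fix $W,W'\in\mathcal N$. The sum in (B.3) is sub-Gaussian at scale $\|v(W)\|_2$.

The left side of (B.4) has mean at most $\mathfrak A$, by the contraction principle. Flipping $\sigma_i$ changes it by at most $8|v_i(W)|$.

For (B.5), bound $\|\sigma\|_W-\|\sigma\|_{W'}$ by the same kind of supremum, formed with the tests $F_{W,w}-F_{W',w}$. Its mean is at most $2\mathfrak A$. By (1), the squares of its bounded-difference constants sum to at most $CD(W,W')^2$.

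By McDiarmid's inequality, each of these deviations has a sub-Gaussian upper tail with an absolute constant, once divided by the factor multiplying $\Xi$. There are at most $e^{CV}$ of them, so the maximum of their positive parts has second moment at most $CV$. Passing to representatives changes every seminorm, inner product, $\|v\|_2$ and $D$ above by $O(1)$. We may thus take $\Xi$ to be a constant times one plus that maximum. □

### B.3 A resampling chain

Fix $\lambda>0$. Let $\Phi_\sigma$ be the penalized objective on $S_\sigma$ and $W_\sigma$ its minimizer. Write $v(\sigma)=v(W_\sigma)$, and let $\sigma^{\oplus i}$ denote $\sigma$ with coordinate $i$ flipped.

**Proposition B.4.** *The quantity $G=\mathbb E\|\sigma\|_{W_\sigma}$ satisfies $G\le C(\mathfrak A+MV)$.*

*Proof.* **Step 1: total sensitivity of the clipped losses.** Comparison with the zero head shows that $W_\sigma$ has total training loss at most $n\log K$. Since losses are nonnegative,
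$$v_i(W)^2\le\operatorname{clip}\big(\ell_W(Z_i^+)/M\big)+\operatorname{clip}\big(\ell_W(Z_i^-)/M\big).$$
Use Lemma B.2 to compare each of $(Z_i^+)$ and $(Z_i^-)$ with $(Z_j)_{j\in I^c}$. This gives
$$\mathbb E\|v(\sigma)\|_2^2\le6n\log K/M+CV\le CM^2V.\tag{B.6}$$

Let $\psi(\sigma)=(\sqrt{p_{W_\sigma}(X_j)})_{j\in I^c}$. We have $\Phi_{\sigma^{\oplus i}}=\Phi_\sigma+\sigma_iu_i$. Apply (B.1) to both objectives and add to obtain
$$2\|\psi(\sigma)-\psi(\sigma^{\oplus i})\|_2^2\le\sigma_i\big(u_i(W_\sigma)-u_i(W_{\sigma^{\oplus i}})\big).\tag{B.7}$$
Clipping is monotone, so $\delta_i(\sigma):=\sigma_i(v_i(\sigma)-v_i(\sigma^{\oplus i}))$ is nonnegative. By (B.3), (B.6) and Cauchy–Schwarz,
$$\mathbb E\sum_i\delta_i(\sigma)=2\,\mathbb E\langle\sigma,v(\sigma)\rangle\le CMV.\tag{B.8}$$

**Step 2: the predictions move little.** Given the points, put
$$\chi_i(\sigma)=1-\max\{|v_i(\sigma)|,|v_i(\sigma^{\oplus i})|\}.$$
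At each step, choose $i\in I$ uniformly and flip it with probability $\chi_i/2$. The transition matrix $Q$ is symmetric, so the uniform law is stationary. Run the chain $\sigma^0,\dots,\sigma^N$ from this law.

Since $1-x^N\le N(1-x)$ on $[-1,1]$, the spectral theorem gives
$$\mathbb E\|\psi(\sigma^N)-\psi(\sigma^0)\|_2^2\le N\,\mathbb E\|\psi(\sigma^1)-\psi(\sigma^0)\|_2^2=\frac12\mathbb E\sum_i\chi_i\|\psi(\sigma)-\psi(\sigma^{\oplus i})\|_2^2.$$
When $\chi_i>0$, neither endpoint is clipped, and the right side of (B.7) equals $M\delta_i$. By (B.8), the last display is at most $CM^2V$. Lemma B.2 now yields
$$\mathbb E\,D(W_{\sigma^N},W_{\sigma^0})^2\le CM^2V.$$
Apply (B.5) at $\sigma^N$ and use Cauchy–Schwarz:
$$G\le\mathbb E\|\sigma^N\|_{W_{\sigma^0}}+2\mathfrak A+CMV.\tag{B.9}$$

**Step 3: the signs partly forget their initial values.** Put $\kappa=1-1/N$ and $g(\sigma)=\sigma\odot(\mathbf 1-\chi(\sigma))$. The conditional mean of $\sigma^{s+1}$ given the past is $\kappa\sigma^s+g(\sigma^s)/N$. Let $\eta_s$ be the deviation from this mean. Iterating,
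$$\sigma^N=\kappa^N\sigma^0+\frac1N\sum_{s<N}\kappa^{N-1-s}g(\sigma^s)+\Gamma,\qquad\Gamma=\sum_{s<N}\kappa^{N-1-s}\eta_s.\tag{B.10}$$
The coefficients of $\sigma^0$ and the $g(\sigma^s)$ sum to one. In particular, $\|\Gamma\|_\infty\le2$.

We have $\|g(\sigma)-\sigma\odot|v(\sigma)|\|_1\le\sum_i\delta_i(\sigma)$ and $\|x\|_W\le4\|x\|_1$. Hence (B.4), (B.6) and (B.8) give
$$\mathbb E\sup_W\|g(\sigma)\|_W\le\mathfrak A+CMV.\tag{B.11}$$

**Step 4: the martingale term.** Condition on the points and on $\sigma^0$. If $\|f\|_\infty\le1/4$, the martingale difference $\langle f,\eta_s\rangle$ has absolute value at most one and conditional variance at most $2\|f\|_2^2/N$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{\langle f,\Gamma\rangle}\le e^{2\|f\|_2^2}$. Any coordinate with $|f_i|>1/4$ satisfies $f_i\Gamma_i\le8f_i^2$ deterministically. Thus
$$\mathbb Ee^{\langle f,\Gamma\rangle}\le e^{8\|f\|_2^2}\qquad\text{for all }f\in\mathbb R^I.$$

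For a bounded set $\mathcal T\subset\mathbb R^I$, let $b(\mathcal T)$ and $\gamma(\mathcal T)$ denote $\mathbb E\sup_{f\in\mathcal T}\langle f,x\rangle$ for uniform signs $x$ and standard Gaussian $x$, respectively. We use two published results.

- There is a decomposition $\mathcal T\subset\mathcal T_1+\mathcal T_2$ with $\sup_{f\in\mathcal T_1}\|f\|_1\le Cb(\mathcal T)$ and $\gamma(\mathcal T_2)\le Cb(\mathcal T)$ (Bednorz & Latała, 2014, Theorem 1.1).
- A centered vector with the displayed exponential moments satisfies $\mathbb E\sup_{f\in\mathcal T_2}\langle f,\Gamma\rangle\le C\gamma(\mathcal T_2)$. This is Talagrand's comparison inequality (Vershynin, 2018, Section 8.6).

Apply them to the symmetric set defining $\|\cdot\|_{W_{\sigma^0}}$, which is fixed under our conditioning. Using $\|\Gamma\|_\infty\le2$ on $\mathcal T_1$, we obtain $\mathbb E\|\Gamma\|_{W_{\sigma^0}}\le C\mathfrak A$.

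Finally, $\kappa^N\le1/e$. Substituting (B.10) and (B.11) into (B.9) gives
$$G\le G/e+C(\mathfrak A+MV).$$
Since $G\le4n$ is finite, the proposition follows. □

### B.4 From penalized to approximate minimizers

*Proof of Theorem 2.* Apply Proposition B.4 and (B.2) to each half of the sample, and divide by $n$. Since $MV/n\asymp(\log K)^{1/3}(V/n)^{2/3}$, this proves the assertion for penalized minimizers.

Now fix $\tau>0$. As $\lambda\downarrow0$, the probability that $W_\sigma\in\mathcal M_\tau(S_\sigma)$ tends to one. On that event, (B.1) without a penalty gives $\sum_{j\in I^c}H_{W,W_\sigma}(X_j)\le2n\tau$ for every $W\in\mathcal M_\tau(S_\sigma)$. Lemma B.2 and (B.5) then give
$$\mathbb E\sup_{W\in\mathcal M_\tau(S_\sigma)}\|\sigma\|_W\le G+2\mathfrak A+C\sqrt{V(n\tau+V)}+4n\,\mathbb P\{W_\sigma\notin\mathcal M_\tau(S_\sigma)\}.$$
Our bound on $G$ does not depend on $\lambda$, and $V\le MV$. Let $\lambda\downarrow0$ and apply (B.2) to both halves. □

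## C PROOF OF THE WORST-CASE RATE

*Proof of Theorem 3.* The upper bound is Theorem 2. Let $\mathcal G$ denote the middle quantity in the statement. It suffices to bound $\mathcal G$ below by a constant multiple of each term separately. A centered binomial with variance $s^2\ge1$ has fourth moment at most $4s^4$, so by Hölder's inequality its mean absolute value is at least $s/2$.

**The first term.** Take a constant nonzero feature and uniform labels. Choose heads whose predictions converge to the empirical label frequencies. They eventually belong to $\mathcal M_\tau$, and their gaps converge to $\|P_nY-PY\|_1$. Hence $\mathcal G\ge c_0\sqrt{K/n}$.

**The second term.** The set $\mathcal M_\tau\cap\mathcal M_{1/n}$ is nonempty, so $\mathcal G$ is at least the right side of (3). The preceding bound absorbs the negative term.

**The third term.** Form $r=\lfloor K/2\rfloor$ disjoint pairs of classes. Take cells $c=(t,b)$, with $1\le t\le r$ and $1\le b\le d-2$, of equal mass $\pi$. Give cell $(t,b)$ the features $(1,t/r,e_b)/2$ and a uniform label from pair $t$. Any predictor that assigns positive probabilities $(s_c,1-s_c)$ to the cell's pair is a limit of linear heads. Indeed, the coordinates $e_b$ set the log-odds, and a large multiple of $2ut-u^2$ suppresses every pair $u\ne t$.

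Let $\hat\pi_c$ be the empirical cell masses and $\hat s_c$ the empirical first-class frequencies. With probability at least $1-n^{-10}$, every cell is occupied and every $\hat s_c$ lies in $[1/3,2/3]$. On this event, put
$$s_c=\hat s_c+\delta\,\mathbf 1\{\hat\pi_c<\pi\},\qquad\delta=\sqrt\tau/6.$$
The excess training loss is at most $\max_c\delta^2/(s_c(1-s_c))\le\tau/5$. Sufficiently close linear heads therefore belong to $\mathcal M_\tau$.

The empirical score of this predictor is at most $2\sum_c\hat\pi_c|s_c-\hat s_c|$. The constant witness equal to $-1$ on first classes and $+1$ on second classes has population correlation $2\pi\sum_c(s_c-1/2)$. The gap is thus at least
$$2\delta\sum_c(\pi-\hat\pi_c)_++2\pi\sum_c(\hat s_c-1/2).$$
The event is invariant under swapping labels within pairs, so the second sum has mean zero on it. By the binomial estimate, the first term contributes at least $c_0\delta\sqrt{Kd/n}-2\delta n^{-10}$ to the expectation. Hence $\mathcal G\ge c_0\sqrt{\tau Kd/n}$. □
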